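# A branching projection algorithm for mixed variational inequalities without pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for mixed variational inequalities with a continuous mapping in a separable Hilbert space. The whole sequence of iterates converges in norm to a solution if the Minty inequality holds near one point, up to an error of prescribed higher order in a given compact seminorm. In $\mathbb R^n$ this covers solvable $\varphi$-pseudomonotone problems, and also nonmonotone problems whose mapping is Hölder continuous at one solution. For Lipschitz mappings and quadratic errors with known constants we bound the number of evaluations, and in infinite dimension we prove a matching lower bound for deterministic methods. No deterministic method converges in general if the seminorm is not compact or the order of the error is not prescribed.

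## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $K$ is the closure of $\operatorname{dom}\varphi$, and $F:K\to H$ is norm continuous. The mixed variational inequality (MVI) asks for $x^*\in\operatorname{dom}\varphi$ with

$$\langle F(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0,\qquad\forall y\in H. \tag{1}$$

Equivalently, $0\in T(x^*)$, where $T=F+\partial\varphi$. An indicator function $\varphi$ gives the ordinary variational inequality (VI).

For $H=\mathbb R^n$, Bao and Khanh [2, Theorem 2.1] proved that a proximal algorithm with a linesearch converges if (MVI) is solvable, $F$ is $\varphi$-pseudomonotone, and a Lipschitz-type condition holds along the proximal steps (their Hypothesis A). Their second algorithm avoids Hypothesis A, but its analysis uses the boundedness of $\partial\varphi$ on bounded sets. At a solution $\hat x$, $\varphi$-pseudomonotonicity amounts to the Minty inequality

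$$\langle F(y),y-\hat x\rangle+\varphi(y)-\varphi(\hat x)\ge0,\qquad\forall y\in\operatorname{dom}\varphi. \tag{2}$$

Later work requires (2) for just one point $\hat x$. Under this assumption Ye and He [19] obtained convergence of the whole sequence for continuous (VI) in $\mathbb R^n$. Extensions treat multivalued mappings [5] and, under weak continuity assumptions, equilibrium problems in Hilbert spaces [17]. For (MVI) with locally Lipschitz $F$, Malitsky [14] showed that the cluster points of his algorithm are solutions. For Lipschitz (VI), residual $\varepsilon$ can be reached with $O(\varepsilon^{-2})$ evaluations [7], and polynomial-time algorithms exist in finite dimension [1]; see [16] for inclusions. The weak Minty condition of [8] allows an error in (2) equal to a small multiple of the squared residual. Without such conditions, simplicial methods [11] and covering methods [13] give solutions as cluster points, on compact sets in finite dimension.

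We replace (2) by

$$\langle F(y),y-\hat x\rangle+\varphi(y)-\varphi(\hat x)\ge-\omega(c\,|y-\hat x|), \tag{3}$$

required only for $y\in\operatorname{dom}\varphi$ near $\hat x$. Here $|u|=\|Eu\|$ for a compact linear operator $E$, and $\omega(t)=o(t)$. This is a one-point form of the semibounded variation condition used by Dubinskii [9] in existence theory. The algorithm is given $E$ and $\omega$, but not $\hat x$, $c$ or the neighborhood. We prove three results.

- Under (3), the iterates converge in norm to a solution (Theorem 2.1). No Lipschitz condition, weak continuity, coercivity or bound on $\partial\varphi$ is used. The assumptions of [2] imply (3), and so does (2).
- For Lipschitz $F$ and $\omega(t)=t^2$, with known constants, the number of evaluations is of order at most $\varepsilon^{-2}$ times a packing number of $E$. In infinite dimension this is optimal among deterministic methods, up to absolute constants in the bound and in the packing radius (Theorems 3.1 and 3.2).
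- For deterministic methods, neither the compactness of $E$ nor the prior choice of $\omega$ can be dropped (Theorem 4.1).

The separating vector and the first linesearch test are those of [2]. Projections of a fixed point onto shrinking convex sets appear in [17, 18], and subdivision is classical in global optimization [13]. For Lipschitz mappings on $\mathbb R^n$ a covering search alone can locate solutions. Here $F$ has no known modulus of continuity and balls need not be compact, so we subdivide only in $|\cdot|$ and let projections do the rest. The algorithm needs more memory and more expensive subproblems than those of [2].

Section 2 contains the algorithm and its convergence, Section 3 the evaluation counts, Section 4 the impossibility results, and Section 5 an application. We use two standard lemmas (see [4]). Put $J_s=(I+s\partial\varphi)^{-1}$ for $s>0$.

**Lemma 1.1.** *The graph of $\partial\varphi$ is closed, $J_s:H\to\operatorname{dom}\varphi$ is nonexpansive, and $J_sx\to x$ as $s\downarrow0$ for each $x\in K$. For any $s>0$, a point $x\in K$ solves (MVI) if and only if $x=J_s(x-sF(x))$.*

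**Lemma 1.2.** *If $C$ is closed and convex, $z\in C$ and $a\in H$, then*
$$\|z-P_Ca\|^2\le\|z-a\|^2-\|P_Ca-a\|^2.$$

## 2. The algorithm

Fix a compact linear operator $E:H\to H$ with $\|E\|\le1$, and put $|u|=\|Eu\|$. Fix also a *gauge*, that is, a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)/t\to0$ as $t\downarrow0$. As in [2], write

$$\bar x(s)=J_s(x-sF(x)),\qquad r(x,s)=x-\bar x(s),\qquad\triangle F(x,s)=F(x)-F(\bar x(s)).$$

*Subdivision of a ball.* Let $B=B(a,R)$ be a closed norm ball and $h_j=2^{-j}R$. Put $A_0=\{a\}$. Extend $A_j$ to a maximal set $A_{j+1}\subset B$ whose points have mutual $|\cdot|$-distances greater than $h_{j+1}$. These sets are finite because $E$ is compact, and every point of $B$ is within $|\cdot|$-distance $h_j$ of $A_j$.

A pair $(j,p)$ with $p\in A_j$ is a *label* of level $j$. To each label $(j+1,q)$ assign one *parent* $(j,p)$ with $|q-p|\le h_j$, taking $p=q$ if $q\in A_j$. Set

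$$Q(j,p)=\{z\in B:|z-p|\le2h_j\}.$$

By the triangle inequality, the set of a label is contained in the set of its parent.

*Cells.* A cell is a nonempty closed convex set $C$, together with a label $(j,p)$ such that $C\subset K\cap Q(j,p)$, and an *address*. The address is a finite sequence $(\alpha_1,\dots,\alpha_m)$ of positive integers, and we put $\alpha_i=0$ for $i>m$. With $d=\|P_Ca-a\|^2$, the *key* of the cell is the sequence

$$\big(\lceil d\rceil,\ \alpha_1,\ \lceil2d\rceil,\ \alpha_2,\ \lceil3d\rceil,\ \alpha_3,\dots\big).$$

**Algorithm 2.1.** Choose $\rho>0$ and a sequence of triples $(a,R,c)\in\operatorname{dom}\varphi\times(0,\infty)^2$. The sequence may begin with any guesses. It must contain all triples with $a$ in a fixed countable dense subset of $\operatorname{dom}\varphi$, $R$ rational and $c$ an integer.

1. **Initialization of a round.** Take the next triple and subdivide $B=B(a,R)$ as above. Form a list with the single cell $K\cap B$, with label $(0,a)$ and empty address.

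2. **Iteration.**

STEP 1. Select the cell $C$ of the list with the lexicographically smallest key. Let $(j,p)$ be its label and $x^k=P_Ca$. Stop if $r(x^k,\rho)=0$.

STEP 2 (Linesearch). Let $\rho_k$ be the largest of $\rho,\rho/2,\rho/4,\dots$ for which $r^k=r(x^k,\rho_k)$ satisfies

$$\|\triangle F(x^k,\rho_k)\|\le\frac{\|r^k\|}{2\rho_k},\qquad\|r^k\|\le5R,\qquad\omega(2c|r^k|)\le\tau_k:=\frac{\|r^k\|^2}{4\rho_k}. \tag{4}$$

Put $y^k=x^k-r^k$ and $v^k=r^k/\rho_k-\triangle F(x^k,\rho_k)$.

STEP 3. Remove $C$ from the list and form its *successors* as follows.

- If $\omega(8ch_j)\le\tau_k$, *cut*: form $\{z\in C:\langle v^k,z-y^k\rangle\le\tau_k\}$, with label $(j,p)$.
- Otherwise, *split*: for each label $(j+1,q)$ with parent $(j,p)$, form $C\cap Q(j+1,q)$, with that label.

Discard empty sets and number the remaining ones $1,2,\dots$. Put each in the list, with the address of $C$ followed by its number.

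STEP 4. If the list is empty, begin a new round.

**Geometric interpretation.** The definition of $J_s$ gives $v^k\in T(y^k)$. Thus, under (3), $\hat x$ lies in the half-space $\langle v^k,z-y^k\rangle\le0$ up to an error. We cut when the cell is thin enough in $|\cdot|$ for this error to be at most $\tau_k$, and we make it thinner otherwise.

By (4), $\langle v^k,r^k\rangle\ge2\tau_k$ and $\|v^k\|\le3\|r^k\|/(2\rho_k)$. Hence every point $z$ that survives a cut satisfies $\langle v^k,x^k-z\rangle\ge\tau_k$, and so

$$\|x^k-z\|\ge\|r^k\|/6. \tag{5}$$

The address entries of the key make the selection settle on one branch. The distance entries turn this into convergence in norm. If $\omega=0$, no cell is ever split.

**Hypothesis B.** *There are $\hat x\in\operatorname{dom}\varphi$, $c>0$ and a norm neighborhood $U$ of $\hat x$ such that (3) holds for all $y\in U\cap\operatorname{dom}\varphi$.*

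Call a triple $(a,R,c)$ *admissible* if some $\hat x\in B(a,R)\cap\operatorname{dom}\varphi$ satisfies (3), with this $c$, for all $y\in B(a,6R)\cap\operatorname{dom}\varphi$.

**Remark 2.1.** The point $\hat x$ in Hypothesis B solves (MVI). To see this, put $y=\hat x+t(u-\hat x)$ in (3) with $u\in\operatorname{dom}\varphi$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$.

Conversely, every solution $\hat x$ satisfies

$$\langle F(y),y-\hat x\rangle+\varphi(y)-\varphi(\hat x)\ge\langle F(y)-F(\hat x),y-\hat x\rangle. \tag{6}$$

So for $H=\mathbb R^n$ and $E=I$, solvability is equivalent to Hypothesis B for *some* gauge.

The convergence proof rests on three propositions.

**Proposition 2.1.** *Fix $R$ and $c$, and let $x^*\in K$ not be a solution. There is $\delta>0$ such that, at all points of $K$ close enough to $x^*$, the linesearch terminates with $\|r^k\|\ge\delta$. In particular, Algorithm 2.1 is well defined.*

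*Proof.* Write $r_s=r(x^*,s)$. By Lemma 1.1, $r_s\ne0$ and

$$\|r_s\|\le\|x^*-J_sx^*\|+s\|F(x^*)\|\to0\qquad(s\downarrow0).$$

Hence $\triangle F(x^*,s)\to0$. Moreover $\liminf_{s\downarrow0}\|r_s\|/s>0$. Otherwise we could pass to the limit in $r_s/s-F(x^*)\in\partial\varphi(x^*-r_s)$ and get $0\in T(x^*)$. Since $\omega(t)=o(t)$, there is therefore $s=2^{-m}\rho$ with

$$\|\triangle F(x^*,s)\|<\frac{\|r_s\|}{2s},\qquad\|r_s\|<5R,\qquad\omega(4c\|r_s\|)<\frac{\|r_s\|^2}{4s}.$$

The maps $r(\cdot,s)$ and $\triangle F(\cdot,s)$ are continuous, and $|r(x,s)|\le2\|r_s\|$ for $x$ near $x^*$. So (4) holds with the step $s$ at all such $x$, and the linesearch makes at most $m$ reductions. The finitely many continuous functions $\|r(\cdot,2^{-i}\rho)\|$, $0\le i\le m$, are positive at $x^*$. This gives $\delta$. □

**Proposition 2.2.** *In a round with an admissible triple, the list never becomes empty.*

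*Proof.* On each level, the labels with $\hat x\in Q(j,p)$ form a nonempty finite set, and their parents have the same property. By König's lemma there are labels $(j,p_j)$, $j\ge0$, each the parent of the next, with $\hat x\in Q(j,p_j)$ for all $j$.

We show that the list always has a cell that contains $\hat x$ and carries one of these labels. This is true initially, and it remains true when that cell is split. Suppose that it is cut. Then $y^k\in B(a,6R)$ by (4), and

$$|y^k-\hat x|\le|r^k|+4h_j\le\max\{2|r^k|,8h_j\}.$$

Since $v^k-F(y^k)\in\partial\varphi(y^k)$, inequalities (3), (4) and the rule for cutting give

$$\langle v^k,\hat x-y^k\rangle\le\langle F(y^k),\hat x-y^k\rangle+\varphi(\hat x)-\varphi(y^k)\le\omega(c|y^k-\hat x|)\le\tau_k.$$

Thus $\hat x$ belongs to the successor. □

**Proposition 2.3.** *If a round has infinitely many iterations, then $\{x^k\}$ converges in norm. Moreover, there are $k_0<k_1<\cdots$ such that the cell selected at iteration $k_{i+1}$ is a successor of the cell selected at iteration $k_i$.*

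*Proof.* We consider only iterations of this round, and put $d_k=\|x^k-a\|^2\in[0,R^2]$. A successor is a subset of its cell and extends its address, so no entry of its key is smaller. Hence the selected keys are lexicographically nondecreasing.

Each entry of the key has finitely many possible values. For $\lceil id\rceil$ this is clear. A cell with an address of length $i-1$ has level at most $i-1$, so $\alpha_i\le\#A_i$. By induction on the position, each entry of the selected key is therefore eventually constant.

In particular, for every $i$ the numbers $d_k$ eventually lie in an interval of length $1/i$. So $d_k$ converges to some $d_*$.

Let $\beta_i$ be the eventual value of $\alpha_i$. There are finitely many addresses of length less than $i$, and each is selected at most once, so $\beta_i\ne0$. Consequently the cell $C_i$ with address $(\beta_1,\dots,\beta_i)$ exists and is selected at some iteration $k_i$. The cell $C_{i+1}$ is a successor of $C_i$, and $x^k\in C_i$ for all large $k$. Lemma 1.2 gives

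$$\limsup_{k\to\infty}\|x^k-x^{k_i}\|^2\le d_*-d_{k_i}.$$

The right side tends to $0$ as $i\to\infty$. Hence $\{x^k\}$ is a Cauchy sequence. □

**Theorem 2.1.** *Let $F$ be continuous and let Hypothesis B hold for the compact operator $E$ and the gauge $\omega$ used in Algorithm 2.1. Then the algorithm either stops at a solution of (MVI) or generates a sequence that converges in norm to a solution.*

*Proof.* Choose a rational $R>0$ with $B(\hat x,7R)\subset U$, a point $a$ of the dense set with $\|a-\hat x\|\le R$, and an integer $c$ at least as large as the constant of Hypothesis B. This triple is admissible. By Proposition 2.2 there are only finitely many rounds.

If the algorithm stops, it stops at a solution by Lemma 1.1. Otherwise the last round is infinite, and $x^k\to x^*\in K$ by Proposition 2.3.

Suppose that $x^*$ is not a solution. By Proposition 2.1, $\|r^k\|\ge\delta$ and $\tau_k\ge\delta^2/(4\rho)$ for large $k$. If iteration $k_i$ is a cut and $i$ is large, (5) gives $\|x^{k_{i+1}}-x^{k_i}\|\ge\delta/6$. As $\{x^k\}$ converges, all but finitely many of the iterations $k_i$ must be splits. The levels $j_i$ of their cells then tend to infinity. But a split requires

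$$\omega(8ch_{j_i})>\tau_{k_i}\ge\delta^2/(4\rho),$$

and the left side tends to $0$. This is a contradiction. □

**Corollary 2.1.** *Let $H=\mathbb R^n$, $E=I$ and $\omega(t)=t/\ln(e+1/t)$, with $\omega(0)=0$. The conclusion of Theorem 2.1 holds if $F$ is continuous and there is one solution $\hat x$ with either of the following properties:*

(i) *$F$ is $\varphi$-pseudomonotone at $\hat x$, or merely (2) holds near $\hat x$;*

(ii) *$\|F(y)-F(\hat x)\|=O(\|y-\hat x\|^\nu)$ as $y\to\hat x$, for some $\nu>0$.*

*Proof.* In case (i), (3) is immediate. In case (ii) it follows from (6), because $t^{1+\nu}=o(\omega(t))$. □

**Example 2.1.** Let $H=\mathbb R$, $\varphi=0$ and $F(x)=-x$. No point satisfies (2). Algorithm 2.1 of [2] gives $x^{k+1}=(1+s)x^k$ with a fixed $s>0$, and diverges from every $x^0\ne0$. Case (ii) of Corollary 2.1 applies to this problem.

## 3. The number of evaluations

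In this section $\omega(t)=t^2$ and $F$ is Lipschitz with constant $l$. We look for $y$ and $v\in T(y)$ with $\|v\|\le\varepsilon$. Let $N(t)$ be the largest number of points of the closed unit ball with mutual $|\cdot|$-distances greater than $t$. We assume $c^2\le l$, which can be arranged by enlarging $l$.

**Theorem 3.1.** *Let the first triple $(a,R,c)$ be admissible, $c^2\le l$, $\rho=1/(16l)$ and $0<\varepsilon\le lR$. Each iteration of Algorithm 2.1 uses at most two values of $F$ and one value of $J_\rho$. If none of the first $M$ iterations stops or gives $\|v^k\|\le\varepsilon$, then*

$$M\le11000\Big(\frac{lR}{\varepsilon}\Big)^2N\Big(\frac{\varepsilon}{136\,cR\sqrt l}\Big).$$

*Proof.* There is only one round, by Proposition 2.2. Since $\hat x$ is a solution, Lemma 1.1 gives

$$\|r(x^k,\rho)\|\le(2+\rho l)\|x^k-\hat x\|\le5R.$$

The other two tests in (4) hold with the step $\rho$, because $\rho l\le1/2$ and $4c^2\le4l=1/(4\rho)$. Thus $\rho_k=\rho$, $\tau_k=4l\|r^k\|^2$ and $\|v^k\|\le17l\|r^k\|$.

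During the first $M$ iterations we therefore have $\|r^k\|>\varepsilon/(17l)$. A split on level $j$ requires $64c^2h_j^2>\tau_k$, and hence

$$h_{j+1}>h:=\frac{\varepsilon}{136\,c\sqrt l}.$$

Let $m$ be the largest level created in these iterations. Then $m=0$ or $h_m>h$. In both cases $\#A_m\le N(h/R)$ and $m\le R/h\le136\,lR/\varepsilon$.

By induction on the level, the cells that carry a given label form a chain of successive cuts, and only the last of them can be split. Hence, for $q\in A_m$, the cells whose labels are $(m,q)$ or its ancestors form one chain of successors. Every label $(j,p)$ with $j<m$ is an ancestor of $(m,p)$. So these $\#A_m$ chains contain all the cells created.

Along one chain there are at most $m$ splits. By (5) and Lemma 1.2, each cut along it increases $d$ by at least $\varepsilon^2/(102l)^2$. Since $d$ never decreases along the chain and $d\le R^2$, the chain has at most

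$$1+136\,\frac{lR}{\varepsilon}+\Big(\frac{102\,lR}{\varepsilon}\Big)^2\le11000\Big(\frac{lR}{\varepsilon}\Big)^2$$

cells. Each cell is selected at most once, and the bound follows. □

For the lower bounds we take $\varphi=0$. A *deterministic method* chooses points $z^1,z^2,\dots$, where $z^k$ is an arbitrary function of $F(z^1),\dots,F(z^{k-1})$. It may know all the data except $F$ and $\hat x$.

We use a resisting oracle in the sense of Nemirovski and Yudin [15], and a map that reveals one coordinate at a time, as in [6]. The map is a truncated shift, related in spirit to the Lipschitz maps without approximate fixed points of [3]. For $t\in\mathbb R^m$ put $b_0=1$ and $b_i=\min\{1,\max\{0,t_i\}\}$, and define $u(t)\in\mathbb R^m$ by

$$s_i=\Big(\sum_{j=i}^mb_j^2\Big)^{1/2},\qquad u_i(t)=b_{i-1}(1-s_i)_+\quad(1\le i\le m).$$

**Proposition 3.1.** *The map $u$ has the following properties.*

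(i) *$\|u(t)\|\le\sqrt2$, and $u$ is Lipschitz with constant $3$.*

(ii) *$\sum_iu_i(t)t_i\le\sqrt2$ and $\sum_iu_i(t)(t_i-1)\le0$.*

(iii) *Let $1\le k\le m$ and $t_i=0$ for $i\ge k$. Then $u_i(t)=0$ for $i>k$, the other coordinates of $u(t)$ do not depend on $m$, and $\|u(t)\|\ge1/4$.*

*Proof.* The set $I=\{1\le i\le m:s_i<1\}$ is a final segment of the indices. Hence $\sum_{i\in I}b_i^2\le1$ and $\sum_{i\in I}b_{i-1}^2\le2$. Since $u_i=0$ outside $I$, we get $\|u\|\le\sqrt2$.

Put $g_i=(1-s_i)_+$, and use primes for a second point $t'$. We may assume $I'\subset I$. In

$$u_i-u_i'=b_{i-1}(g_i-g_i')+(b_{i-1}-b_{i-1}')g_i',$$

the first term vanishes outside $I$, and $g_i$ differs from $g_i'$ by at most $\|t-t'\|$. So $\|u-u'\|\le(\sqrt2+1)\|t-t'\|$, which proves (i).

If $u_i>0$, then $i\in I$ and $t_i\le b_i<1$. This and the Cauchy–Schwarz inequality give (ii).

In (iii), the first two claims follow from $b_i=0$ for $i\ge k$. Since $s_0\ge1$ and $s_k=0$, there is a last index $j<k$ with $s_j\ge1/2$. Then

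$$\|u\|^2\ge\frac14\sum_{i=j+1}^kb_{i-1}^2=\frac{s_j^2}4\ge\frac1{16}.\qquad\square$$

**Theorem 3.2.** *Let $H$ be infinite dimensional, $E$ compact, $\varphi=0$, and let $l,c,R,\varepsilon>0$ with $c^2\le l$. Let $M$ be a positive integer with*

$$M\le\Big(\frac{lR}{60\,\varepsilon}\Big)^2N\Big(\frac{256\,\varepsilon}{cR\sqrt l}\Big).$$

*For every deterministic method there is an $l$-Lipschitz mapping $F$ for which $(0,R,c)$ is admissible and $\|F(z^k)\|>\varepsilon$ for $k=1,\dots,M$.*

*Proof.* Put $\delta=30\varepsilon/l$ and $h=32\varepsilon/(c\sqrt l)$, so that $h\ge\delta$. Take a set $S\subset B(0,R/2)$ of $N(8h/R)$ points with mutual $|\cdot|$-distances greater than $4h$. Since $E$ is compact, there is a closed subspace $V$ of finite codimension, orthogonal to $S$, on which $|w|\le(h/R)\|w\|$. Define

$$\chi_p(y)=\min\{1,(2-|y-p|/h)_+\}\quad(p\in S),\qquad\chi_*=1-\sum_{p\in S}\chi_p.$$

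The functions $\chi_p$, $p\in S$, have disjoint closed supports.

To each $p\in S\cup\{*\}$ we shall attach vectors $e^p_1,\dots,e^p_{m_p}\in V$, all of them together orthonormal. Using the map $u$ in dimension $m_p$, we then put

$$G_p(y)=\sum_{i=1}^{m_p}u_i\Big(\frac{\langle y,e^p_1\rangle}\delta,\dots,\frac{\langle y,e^p_{m_p}\rangle}\delta\Big)e^p_i,\qquad F=-6\varepsilon\sum_{p\in S\cup\{*\}}\chi_pG_p.$$

Here $G_p=0$ if $m_p=0$.

*Choice of the vectors.* Begin with empty families. When the method proposes $z^k$, $k\le M$, append one unit vector to the family of each $p\in S\cup\{*\}$ with $\chi_p(z^k)>0$. Choose it in $V$, orthogonal to $z^1,\dots,z^k$ and to all vectors chosen before.

By Proposition 3.1(iii), $F(z^k)$ is now determined, whatever is appended later, and we give this value to the method. At most two weights $\chi_p(z^k)$ are positive, and their sum is $1$. The corresponding vectors $G_p(z^k)$ are orthogonal and have norms at least $1/4$. So

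$$\|F(z^k)\|\ge\frac{6\varepsilon}{4\sqrt2}>\varepsilon.$$

*The Lipschitz constant.* Near any point, $F=-6\varepsilon(\chi_pG_p+(1-\chi_p)G_*)$ for one $p\in S$. We have $\|G_p-G_*\|\le2$ by orthogonality. So $F$ is locally, and hence globally, Lipschitz with constant $6\varepsilon(3/\delta+2/h)\le30\varepsilon/\delta=l$.

*Admissibility.* Since $\sum_{p\in S}m_p\le M$, some $q\in S$ has $m_q\le R^2/(4\delta^2)$. Put

$$\hat x=q+\delta\sum_{i=1}^{m_q}e_i^q.$$

Then $\|\hat x\|\le R$ and $|\hat x-q|\le h/2$. By Proposition 3.1(ii), $\langle G_q(y),y-\hat x\rangle\le0$, and $\langle G_p(y),y-\hat x\rangle\le\sqrt2\,\delta$ for $p\ne q$. Therefore

$$\langle F(y),y-\hat x\rangle\ge-6\sqrt2\,\varepsilon\delta\,(1-\chi_q(y))\ge-\frac{256\,\varepsilon^2}{l}(1-\chi_q(y)).$$

If $\chi_q(y)<1$, then $|y-\hat x|>h/2$, so $c^2|y-\hat x|^2>256\varepsilon^2/l$. Thus (3) holds for every $y\in H$. □

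**Remark 3.1.** If $E$ is an orthogonal projector of rank $m$, then $t^{-m}\le N(t)\le(1+2/t)^m$. For fixed $m,l,c,R$, the optimal number of evaluations in infinite dimension is then of exact order $\varepsilon^{-(m+2)}$. Each direction in which an error in (2) is allowed costs one power of $1/\varepsilon$. For $m=0$ the upper bound has the order known from [7].

## 4. The assumptions cannot be dropped

We now let a deterministic method also return iterates $x^k$, each an arbitrary function of $F(z^1),\dots,F(z^k)$. Any deterministic algorithm with finitely many evaluations per iteration takes this form after repeating iterates or evaluations.

**Theorem 4.1.** *Let $\varphi=0$ and fix a deterministic method. In each of the following cases there is a mapping $F$ of the stated kind such that (MVI) is solvable, but $\{x^k\}$ does not converge, even weakly, to a solution.*

(i) *$H=\mathbb R^n$ and $F$ is continuous. If $n\ge2$, $F$ also satisfies Hypothesis A of [2].*

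(ii) *$E$ is bounded but not compact, and $F$ is Lipschitz and satisfies Hypothesis B with $\omega(t)=t^2$ and $U=H$.*

*Proof.* We use a diagonal argument of the kind introduced by Gold [12]. The mapping will be $F(y)=g(Py)f$, where $P$ is the orthogonal projector onto a closed subspace $V$, $f$ is a unit vector, and $g:V\to[0,1]$.

In case (i), let $V$ be a line, with $f\perp V$ if $n\ge2$. In case (ii), the spectral projector $P$ of $E^*E$ for $[\kappa^2,\infty)$ has infinite rank for some $\kappa>0$. Let $V$ be its range and take $f\in V$. Then $\kappa\|Pu\|\le|u|$ for all $u\in H$.

*Construction of $g$.* All balls below are taken in $V$. Fix a unit vector $w\in V$, and call the balls $B(\pm3w,1)$ the two *sides*. Each side has a *current ball*, initially the side itself. Start with $g_0=1$ and the sign $\sigma=+1$. On each side, $g_k$ will be at least the radius of the current ball, with equality on that ball.

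At stage $k$, answer the point $z^k$ by $g_{k-1}(Pz^k)f$, and obtain $x^k$. Let $B(b,t)$ be the current ball on side $\sigma$. Choose a ball $B(b',2t')\subset B(b,t)$, with $0<t'\le t/4$, whose interior contains none of $Pz^1,\dots,Pz^k$. In case (ii), take $t'=t/4$ and $b'=b+(t/2)w'$, where $w'\in V$ is a unit vector orthogonal to all $Pz^i-b$, $i\le k$.

Let $g_k=t'$ on $B(b',t')$ and $g_k=g_{k-1}$ outside $B(b',2t')$. In between, let $g_k$ increase from $t'$ to $t$ as an affine function of the distance to $b'$. Make $B(b',t')$ the current ball of this side. Finally, change the sign $\sigma$ if $\sigma\langle x^k,w\rangle>1$.

*Properties of the limit.* The differences $t-t'$ have sum at most $2$. So $g_k$ converges uniformly to a continuous function $g$, and the resulting $F$ agrees with all the answers given. A side modified infinitely often contains a zero of $g$, namely the common point of its current balls. A side modified finitely often contains none, and $g=1$ outside the two sides. In particular, $F$ has a zero $\hat x\in V$.

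If $\sigma$ changes infinitely often, then $\langle x^k,w\rangle$ is infinitely often above $1$ and infinitely often below $-1$. Otherwise $\sigma$ is eventually constant. Then $\sigma\langle x^k,w\rangle\le1$ for large $k$, whereas $\sigma\langle z,w\rangle\ge2$ at every solution $z$. In neither case does $\{x^k\}$ converge weakly to a solution.

In case (i) with $n\ge2$, we have $F(x-sF(x))=F(x)$ for all $x$ and $s$. So $\triangle F=0$ and Hypothesis A holds. In case (ii), every slope $(t-t')/t'$ equals $3$. Hence all $g_k$, and also $g$, are Lipschitz with constant $3$, and

$$\langle F(y),y-\hat x\rangle=g(Py)\langle f,P(y-\hat x)\rangle\ge-3\|P(y-\hat x)\|^2\ge-3\kappa^{-2}|y-\hat x|^2.\qquad\square$$

By Remark 2.1, part (i) shows that no deterministic method works for all gauges at once, although Theorem 2.1 gives one for each gauge. Part (ii) and Theorem 2.1 give a characterization. For $\omega(t)=t^2$ and a given bounded $E$, a deterministic method that converges to a solution of every continuous problem satisfying Hypothesis B exists if and only if $E$ is compact.

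## 5. Applying Algorithm 2.1

Besides values of $F$ and $J_s$, an iteration needs projections onto the new cells. Each is a convex program over the intersection of $K$, a ball, a set $\{z:|z-p|\le2h_j\}$ and finitely many half-spaces. Section 3 counts neither this work nor the construction of the sets $A_j$. The list can become very long, and we make no claim of practical speed.

**Example 5.1 (stationary Bingham flow).** Let $\Omega$ be a bounded smooth domain in $\mathbb R^2$ or $\mathbb R^3$. Let $H$ be the space of divergence-free vector fields with components in $H_0^1(\Omega)$, with $\langle u,w\rangle=\int_\Omega\nabla u:\nabla w$. For $\nu>0$, $\gamma\ge0$ and $f\in H$, put

$$\langle F(u),w\rangle=\nu\langle u,w\rangle+b(u,u,w)-\langle f,w\rangle,\qquad\varphi(u)=\gamma\int_\Omega(Du:Du)^{1/2}.$$

Here $b(u,v,w)=\int_\Omega((u\cdot\nabla)v)\cdot w$, and $Du$ is the symmetric gradient. The case $\gamma=0$ is the stationary Navier–Stokes system. The mapping $F$ is continuous, and (MVI) has a solution $\hat x$ for all data [10, Chapter VI].

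Let $w=y-\hat x$. Since $b(y,w,w)=0$,

$$\langle F(y)-F(\hat x),w\rangle=\nu\|w\|^2+b(w,\hat x,w)\ge\nu\|w\|^2-\|\hat x\|\,\|w\|_{L^4}^2.$$

The embedding $H\subset L^4$ is compact. So for each $\eta>0$ there is $C_\eta$ with $\|w\|_{L^4}^2\le\eta\|w\|^2+C_\eta\|w\|_{L^2}^2$. Taking $\eta$ small, we see that the right side above is at least $-C\|w\|_{L^2}^2$ for some $C$.

By Rellich's theorem, a suitable multiple of the $L^2$ norm has the form $\|Ew\|$ with $E$ compact and $\|E\|\le1$. By (6), Hypothesis B holds with $\omega(t)=t^2$. Theorem 2.1 therefore gives convergence of the whole sequence in $H^1$ to a solution, for every viscosity and every force, with no smallness or uniqueness assumption.
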